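\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathbb{V}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lowq}{\underline{q}}

\begin{document}
\title{Finite-Sample Linearization and Optimal Quantile Distortion for Offline Distributional Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Linearization and Optimal Distortion for Offline DPE}
\institute{}
\maketitle

\begin{abstract}
Pessimistic offline distributional reinforcement learning needs to know how uncertain each estimated return quantile is. Iwaki and Osogami answered this for one Bellman update, one quantile level, and a smooth positive density. We treat any number $k$ of updates on the same data, all levels at once, and arbitrary reward distributions. With at least $n$ samples per state-action pair, the error of the estimated CDF is an explicit sum of independent terms plus a remainder of order $k/n$ times one logarithm. The number of states enters only through that logarithm, and the order $k/n$ cannot be improved. This yields concentration bounds with the exact first-order variance of each quantile, and a central limit theorem in which the horizon, the state space and the level may all vary. It also shows that a distortion computed from an ensemble is pessimistic, and that on every instance no valid method is less pessimistic to leading order.
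\end{abstract}

\section{Introduction}

Distributional reinforcement learning (DRL) estimates the law of the return, often through its quantiles \cite{Bellemare2017,Dabney2018}. An offline agent cannot test its estimates, so it lowers them as a precaution. CODAC \cite{Ma2021} lowers all quantiles by the same amount. Iwaki and Osogami \cite{Iwaki2026} proposed to let the amount depend on the quantile level, and called this \emph{quantile distortion}. They supported it with a central limit theorem and a concentration bound for a quantile of the empirical Bellman target.

Those theorems concern a single update of a distribution that does not depend on the data. An evaluation algorithm applies many updates to the same data, so they cease to apply after its first step. They also prescribe a distortion in terms of an unknown density, which \cite{Iwaki2026} replaces heuristically by the spread of an ensemble.

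Other work does treat repeated updates. Let $H=1/(1-\gamma)$, and let $n$ be the number of samples per state-action pair. Zhang et al.\ \cite{Zhang2025} bound the error of the plug-in CDF by $\tilde O(H^2/\sqrt n)$ for bounded reward densities, and derive its Gaussian limit for a fixed environment. Rowland et al.\ \cite{Rowland2024} obtain near-minimax Wasserstein rates. For the fixed point with $M$ quantile atoms, Cheng et al.\ \cite{Cheng2026a} prove asymptotic efficiency and a Berry--Esseen bound $\tilde O(M^{13/4}n^{-1/4})$ for smooth functionals. Cheng and Zhang \cite{Cheng2026b} add error bounds free of $M$ and local asymptotic minimaxity. Both papers assume positive reward densities, and their constants depend on the environment. Online inference is studied in \cite{Cheng2026c,Peng2026}, confidence bands based on importance sampling in \cite{Chandak2021,Huang2022}, and the asymptotic validity of the bootstrap for expected returns in \cite{Su2026,Wang2026}. To our knowledge, no earlier result shows that the limiting variance of a return quantile governs its error at sample sizes comparable to the horizon.

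Our main contribution is such a result. Theorem~\ref{thm:lin} is a finite-sample representation, in the sense of Bahadur \cite{Bahadur1966}, of $k$ empirical Bellman updates. Its remainder is $\tilde O(k/n)$ with an absolute constant, for every reward distribution. Ritzwoller and Syrgkanis \cite{Ritzwoller2024} prove order-explicit linearizations for U-statistics, in which no sample is used twice within a term. A trajectory of the empirical model does reuse samples, and a direct count of the repetitions gives only $k^2/n$. We show that their total effect is smaller by a factor of nearly $k$.

We then use the representation to settle how much distortion is needed. Theorem~\ref{thm:conc} extends the two statistical theorems of \cite{Iwaki2026} to $k$ updates. Theorem~\ref{thm:ens} proves that a version of their ensemble heuristic is valid. Theorem~\ref{thm:low} gives a lower bound on every instance with the same leading constant. Instance-dependent upper and lower bounds for expected returns were developed in \cite{Pananjady2021,Khamaru2021}.

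\section{Preliminary}

\subsection{Distributional Reinforcement Learning}

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions, $\gamma\in(0,1)$ a discount factor, and $\pi$ a policy. We write $x=(s,a)$ for a state-action pair. The outcome $w=(r,s')\in\R\times\mathcal S$ at $x$ has an arbitrary law $P_x$. In particular, the reward may have atoms, be unbounded, or depend on the next state.

For a family $\eta=(\eta(x))_x$ of distributions on $\R$, the distributional Bellman operator acts on CDFs by
\begin{equation}\label{eq:bellman}
F_{\cT^\pi\eta(x)}(z)=\int\sum_{a'}\pi(a'|s')\,F_{\eta(s',a')}\Big(\frac{z-r}{\gamma}\Big)\,P_x(\mathrm dr,\mathrm ds').
\end{equation}
A trajectory from $X_0=x$ is generated by $W_t=(R_t,S_{t+1})\sim P_{X_t}$, $A_{t+1}\sim\pi(\cdot|S_{t+1})$ and $X_{t+1}=(S_{t+1},A_{t+1})$. Then $(\cT^\pi)^k\eta(x)$ is the law of
\[
Z=\sum_{t<k}\gamma^tR_t+\gamma^kZ',\qquad Z'\sim\eta(X_k).
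\]
For any function $\Psi:\R\to\R$ and $u\in\R$, put $\Psi^{-1}(u)=\inf\{z:\Psi(z)\ge u\}$. For a CDF this is $-\infty$ if $u\le0$ and $+\infty$ if $u>1$.

\subsection{Offline Reinforcement Learning}

The dataset $\cD$ contains a list $\cD(x)$ of $N(x)\ge1$ samples from $P_x$ for each $x$, and all samples are independent. The i.i.d.\ dataset of \cite{Iwaki2026} has this form conditionally on its counts, when these are positive. The empirical operator $\cT^\pi_\cD$ is \eqref{eq:bellman} with $P_x$ replaced by the empirical law of $\cD(x)$.

Fix $k\ge1$, $\delta\in(0,1)$, and a policy $\pi$ and an initial family $\eta$ that do not depend on the data. We use
\[
n=\min_xN(x),\quad N=\sum_xN(x),\quad \kappa=\frac kn,\quad \Lambda=\log\frac{3kN}{\delta},\quad \eps=\kappa\Lambda .
\]
The target and its estimate are
\[
F=F_{(\cT^\pi)^k\eta(x)},\qquad \hat F=F_{(\cT^\pi_\cD)^k\eta(x)} .
\]
We omit the starting pair $x$ from the notation. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$.

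\section{Optimally Distorted Distributional Evaluation}

\subsection{Analysis of Repeated Offline Updates}

We begin with the first-order effect of one sample on $\hat F(z)$. All proofs are in Appendix~\ref{app}. Let $F_j(x,\cdot)$ be the CDF of $(\cT^\pi)^j\eta(x)$, and let
\[
\tilde F_j(b\,|\,r,s')=\sum_{a'}\pi(a'|s')\,F_{j-1}\Big((s',a'),\frac{b-r}\gamma\Big).
\]
Along a trajectory from $x$, track the threshold by $B_0=z$ and $B_{t+1}=(B_t-R_t)/\gamma$. The influence of observing $w$ at $x'$ is
\begin{equation}\label{eq:psi}
\psi_{x',w}(z)=\sum_{t=0}^{k-1}\E\Big[\one\{X_t=x'\}\big(\tilde F_{k-t}(B_t|w)-F_{k-t}(x',B_t)\big)\Big].
\end{equation}
It is bounded by $k$ in absolute value and has mean zero for $w\sim P_{x'}$. The linear term and its variance are
\[
U(z)=\sum_{x'}\frac1{N(x')}\sum_{w\in\cD(x')}\psi_{x',w}(z),\qquad
\sigma^2(z)=\sum_{x'}\frac{\V_{w\sim P_{x'}}[\psi_{x',w}(z)]}{N(x')} .
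\]
For $\tau\in(0,1)$ let $z_\tau=F^{-1}(\tau)$. To allow for atoms, choose $\theta\in[0,1]$ with $\tau=\theta F(z_\tau)+(1-\theta)F(z_\tau-)$, taking $\theta=1$ if $F$ is continuous at $z_\tau$. Put
\[
U_\tau=\theta U(z_\tau)+(1-\theta)U(z_\tau-),\qquad \sigma_\tau^2=\V[U_\tau].
\]
We always have $\sigma_\tau^2\le\kappa\,\tau(1-\tau)$ (Lemma~\ref{lem:var}).

\begin{theorem}[Linearization of Distributional Evaluation]\label{thm:lin}
With probability at least $1-\delta$, for all $x$ and all $z\in\R$,
\begin{equation}\label{eq:lin}
\big|\hat F(z)-F(z)-U(z)\big|\le C\,\frac kn\log\frac{3kN}\delta=C\eps .
\end{equation}
On the same event, for all $x$ and all $\tau\in(0,1)$,
\begin{equation}\label{eq:bahadur}
F^{-1}(\tau-U_\tau-\rho_\tau)\le\hat F^{-1}(\tau)\le F^{-1}(\tau-U_\tau+\rho_\tau),
\end{equation}
where $\rho_\tau=C(\eps+\sqrt{\eps|U_\tau|})$.
\end{theorem}

Thus the estimated $\tau$-quantile is the true quantile at a level close to $\tau-U_\tau$. Measuring the error in the level removes the need for a density. The next theorem bounds the shift $\Delta$ in
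\begin{equation}\label{eq:sandwich}
F^{-1}(\tau-\Delta)\le\hat F^{-1}(\tau)\le F^{-1}(\tau+\Delta).
\end{equation}

\begin{theorem}[Concentration and Normality of Distributional Evaluation]\label{thm:conc}
\begin{enumerate}
\item[(a)] With probability at least $1-\delta$, \eqref{eq:sandwich} holds for all $x$ and $\tau$ with $\Delta=C(\sigma_\tau\sqrt\Lambda+\eps)$.
\item[(b)] Fix $x$, $\tau$, $\alpha\in[\delta,1)$ and $h\in(0,1]$. With probability at least $1-\alpha-\delta$, \eqref{eq:sandwich} holds with
$\Delta=(1+h)\sigma_\tau\sqrt{2\log(2/\alpha)}+C\eps/h$.
\item[(c)] Consider a sequence of problems in which the environment, $\pi$, $\eta$, $k$, the counts, $x$ and $\tau$ may all vary. If $F$ is continuous and $\kappa\log(3kN)/\sigma_\tau\to0$, then
$\big(F(\hat F^{-1}(\tau))-\tau\big)/\sigma_\tau\to\mathcal N(0,1)$ in distribution.
\end{enumerate}
\end{theorem}

If $\tau\pm\Delta\in(0,1)$ and $F$ has density at least $f_0$ between the two ends of \eqref{eq:sandwich}, the quantile error is at most $\Delta/f_0$. For $k=1$ only $\cD(x)$ matters, so we may take $n=N(x)$. Part (c) and the delta method then give the nondegenerate limit in \cite[Theorem~1]{Iwaki2026}. In the leading term of (b), the true variance $\sigma_\tau^2$ replaces the worst-case variance $1/(4N(x))$ of \cite[Theorem~2]{Iwaki2026}. For general $k$, when $\sigma_\tau^2$ is of order $\kappa\tau(1-\tau)$, normality requires only $n\tau(1-\tau)\gg k\log^2(3kN)$.

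The results pass to the fixed points $\eta^\pi$ of $\cT^\pi$ and $\hat\eta^\pi$ of $\cT^\pi_\cD$.

\begin{corollary}[Fixed Point of Distributional Evaluation]\label{cor:fix}
Let the rewards lie in $[0,1]$. Take $\eta=\eta^\pi$, so that $F=F_{\eta^\pi(x)}$, and $k=\lceil H\log(H/\xi)\rceil$ for some $\xi\in(0,1)$.
\begin{enumerate}
\item[(a)] The bound \eqref{eq:bahadur} and Theorem~\ref{thm:conc}(a),(b) hold for $F^{-1}_{\hat\eta^\pi(x)}(\tau)$ after moving both ends outward by $\xi$.
\item[(b)] Suppose that every $\eta^\pi(x)$ has a density bounded by $\bar f$, and take $\xi=1/(n(2+\bar f))$. Define $U^\infty$ as $U$, with $F_{\eta^\pi}$ for every $F_j$ and with the sum in \eqref{eq:psi} over all $t\ge0$. With probability at least $1-\delta$,
\[
\sup_{x,z}\big|F_{\hat\eta^\pi(x)}(z)-F_{\eta^\pi(x)}(z)-U^\infty(z)\big|\le C\eps=\tilde O(H/n).
\]
\end{enumerate}
\end{corollary}

\begin{remark}
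Projection onto $M$ quantile atoms changes a CDF by at most $1/(2M)$, and $\cT^\pi_\cD$ does not expand the supremum distance between CDFs. Projecting after each update therefore adds at most $k/(2M)$ to \eqref{eq:lin}. Hence Theorems~\ref{thm:lin}--\ref{thm:ens} also hold for the projected iteration when $M\ge n$. For small $M$, the projected fixed point studied in \cite{Cheng2026a,Cheng2026b} is a different target, which we do not address.
\end{remark}

\subsection{Distortion from an Ensemble}

The distortion operator of \cite{Iwaki2026} subtracts a function $\phi(x,\tau)$ from the quantile function. We compute $\phi$ from an ensemble, as suggested there, with three changes. The members are fitted to random half-samples, a device from survey sampling \cite{McCarthy1969}. Their spread is measured on the CDF. The distortion is applied once, after the last update.

Assume that every $N(x)$ is even, and split each $\cD(x)$ into consecutive pairs. For $\ell=1,\dots,L$, form $\cD_\ell$ by keeping one sample of each pair, using independent fair coins. Let $\hat F_\ell$ be the CDF of $(\cT^\pi_{\cD_\ell})^k\eta(x)$. In statements about the ensemble, $\Lambda=\log(3kNL/\delta)$ and $\eps=\kappa\Lambda$. For $\beta\ge0$ define
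\begin{gather*}
\hat\sigma^2(z)=\frac1L\sum_{\ell=1}^L\big(\hat F_\ell(z)-\hat F(z)\big)^2,\qquad
\bar F(z)=\hat F(z)+\beta\hat\sigma(z)+C_0(1+\beta)\eps,\\
\lowq(\tau)=\bar F^{-1}(\tau),\qquad \phi(x,\tau)=\hat F^{-1}(\tau)-\lowq(\tau)\in[0,\infty].
\end{gather*}
The distorted quantiles $\lowq(\tau)$ are nondecreasing in $\tau$. At the lowest levels they equal $-\infty$, which may be replaced by any known lower bound on the return.

\begin{theorem}[Pessimism of Ensemble Distortion]\label{thm:ens}
There are absolute constants $C_0$ and $C$ such that the following holds for $h\in(0,1/2]$ and $L\ge C\Lambda/h^2$.
\begin{enumerate}
\item[(a)] If $\beta\ge C\sqrt\Lambda$, then with probability at least $1-\delta$, $\lowq(\tau)\le F^{-1}(\tau)$ for all $x$ and $\tau$.
\item[(b)] If $\alpha\in[\delta,1)$ and $\beta=\sqrt{2\log(1/\alpha)}/(1-h)$, then $\PP[\lowq(\tau)\le F^{-1}(\tau)]\ge1-\alpha-\delta$ for each $x$ and $\tau$.
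\item[(c)] With probability at least $1-\delta$, for all $x$ and $\tau$,
\[
\lowq(\tau)\ge F^{-1}\Big(\tau-(1+h)^2\big(\beta\sigma_\tau+|U_\tau|\big)-\frac Ch\big((1+\beta)\eps+\beta^2\kappa\big)\Big),
\]
and $|U_\tau|\le C(\sigma_\tau\sqrt\Lambda+\eps)$.
\end{enumerate}
\end{theorem}

With $h=1/2$ and $\beta=C\sqrt\Lambda$, all quantiles are underestimated simultaneously, and the loss in level at $\tau$ is $O(\sigma_\tau\sqrt\Lambda+\kappa\Lambda^{3/2})$. Only the variance at that level appears. In comparison, the guarantee for distortion at every update \cite[Theorem~3]{Iwaki2026} charges each quantile $\frac{\gamma}{1-\gamma}\sup_{x,\tau}\phi(x,\tau)$.

\subsection{Optimality of Quantile-wise Pessimism}

We now show that this much pessimism is necessary on every instance.

\begin{theorem}[Lower Bound on Pessimism]\label{thm:low}
Fix the laws $P=(P_{x'})_{x'}$, a pair $x$, a level $\tau$, $h\in(0,1/2]$ and $\alpha\in(0,\mathrm e^{-2})$. Put $\mu=\sqrt{2\log(1/\alpha)}-2$. Let $q$ be a possibly randomized statistic. Suppose that, under every family of outcome laws whose densities with respect to $P$ lie in $[1-h,1+h]$, $q$ is at most the corresponding true $\tau$-quantile with probability at least $1-\alpha$. Then under $P$, with probability at least $1/2$,
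\[
q\le F^{-1}\big(\tau-(1-h)^2\mu\,\sigma_\tau+8\kappa\mu^2/h\big).
\]
\end{theorem}

Compare this with Theorem~\ref{thm:ens}(b),(c), where $|U_\tau|\le2\sigma_\tau$ with probability at least $3/4$ by Chebyshev's inequality. For $\delta\le1/4$, the median loss in level that is achieved and the one that is unavoidable both have the form
\[
(1+O(h))\,\sigma_\tau\big(\sqrt{2\log(1/\alpha)}+O(1)\big)+O(\kappa\Lambda^{3/2}/h).
\]
The alternatives in Theorem~\ref{thm:low} may make the reward depend on the next state. The theorem does not cover methods that are valid only when the two are independent.

\section{Example}

An exactly solvable example shows that the terms of order $\kappa$ are necessary. There is one state and one action, and $\eta$ is the point mass at $0$. The reward is $0$ with probability $p$ and $1$ otherwise. Let $\hat p$ be the observed frequency of zeros, and let $z^*=\sum_{t<k}\gamma^t$. For $z$ just below $z^*$,
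\[
F(z)=1-(1-p)^k,\quad \hat F(z)=1-(1-\hat p)^k,\quad U(z)=k(1-p)^{k-1}(\hat p-p).
\]

\subsubsection{Remainder.}
Let $k\ge2$, $p=1/(4k)$ and $n\ge Ck$. By the Berry--Esseen theorem, $\sqrt{p/n}\le\hat p-p\le p$ with probability bounded below by a positive constant. On this event Taylor's formula gives
\[
|\hat F(z)-F(z)-U(z)|\ge\binom k2(1-2p)^{k-2}\,\frac pn\ge\frac\kappa{32}.
\]
So \eqref{eq:lin} is sharp up to its logarithm.

\subsubsection{Pessimism.}
Let $p=0$ and $k\le n$. Then $\sigma_\tau=0$ and $F^{-1}(\tau)=z^*$ for all $\tau$. Under the alternative $p=1/(2n)$, the same dataset appears with probability at least $1/2$, and the quantile at level $\kappa/4$ is below $z^*$. A lower bound for this quantile with coverage $1-\alpha$ must therefore be below $z^*$ with probability at least $1-2\alpha$ when $p=0$. This is a loss in level of at least $\kappa/4$, although the ensemble has no spread. Hence the additive term in $\bar F$ cannot be dropped.

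\section{Conclusion}

We showed that $k$ empirical distributional Bellman updates are linear in the data up to an error $\tilde O(k/n)$ in the CDF, for arbitrary reward distributions. As a result, the pessimism needed at level $\tau$ is, to leading order, a shift of the level by $\sigma_\tau\sqrt{2\log(1/\alpha)}$, and a half-sample ensemble attains it.

The analysis is for a fixed policy in a tabular model, and we have not computed the absolute constants. The leading term weighs each pair by its own count, whereas the remainder uses the smallest count. A remainder weighted by how often the policy visits each pair would be useful for poorly covered datasets.

\newpage
\appendix
\section{Proofs}\label{app}

\subsection{Notation and Tools}

We call a quantity \emph{polynomial} if it is at most $(3kN)^C$. A bound holds \emph{with high probability} (w.h.p.) if, for any fixed $C'$, its constant can be chosen so that it fails with probability at most $\mathrm e^{-C'\Lambda}$. This property survives a union bound over polynomially many events. Note that $n\le N$, $|\mathcal S||\mathcal A|\le N$ and $\Lambda\ge1$.

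Let $\xi_i$ be martingale differences with $|\xi_i|\le a$, and let $\Sigma$ be the sum of their conditional variances. Freedman's inequality \cite{Freedman1975} states that $\PP[\sum_i\xi_i\ge t,\ \Sigma\le v]\le\exp(-t^2/(2v+2at))$. For polynomially many terms, a union bound over $v=a^2,2a^2,4a^2,\dots$ gives w.h.p.
\begin{equation}\label{eq:freedman}
\Big|\sum_i\xi_i\Big|\lesssim\sqrt{\Lambda\Sigma}+a\Lambda .
\end{equation}
For independent terms it also gives, with probability at least $1-\alpha$,
\begin{equation}\label{eq:bernstein}
\sum_i\xi_i\le\sqrt{2\Sigma\log(1/\alpha)}+2a\log(1/\alpha).
\end{equation}

We add the threshold to the state, as is usual in risk-sensitive control \cite{Bauerle2011}. Let $y=(j,x,b)$ with $0\le j\le k$ and $b\in[-\infty,\infty)$, and let $\|\cdot\|$ be the supremum over $y$. For bounded $g$ and $w=(r,s')$, put
\[
K_wg(y)=\sum_{a'}\pi(a'|s')\,g\Big(j-1,(s',a'),\frac{b-r}\gamma\Big)\quad\text{if }j\ge1,
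\]
and $K_wg(y)=0$ if $j=0$. Let $Pg(y)$ and $v[g](y)$ be the mean and variance of $K_wg(y)$ for $w\sim P_x$, with $g$ held fixed. Let $\hat Pg(y)$ and $\hat v[g](y)$ be the same quantities under the empirical law of $\cD(x)$. Since $P^{k+1}=\hat P^{k+1}=0$, the operators
\[
G=(I-P)^{-1}=\sum_{t=0}^kP^t,\qquad \hat G=(I-\hat P)^{-1}=\sum_{t=0}^k\hat P^t
\]
are positive and have norm at most $2k$. From $y=(j,x,b)$, let $B_0=b$ and $Y_t=(j-t,X_t,B_t)$. Then $Gg(y)=\E\sum_{t\le j}g(Y_t)$. Let $\cH_t$ be the history up to and including $X_t$.

Let $V(j,x,b)=F_j(x,b)$, and let $\hat V$ be its empirical version. Put
\[
\Xi=\hat P-P,\qquad D_w=K_wV-PV,\qquad \psi_{x',w}=G(\one_{x'}D_w),\qquad U=G\,\Xi V,
\]
where $\one_{x'}$ indicates that the pair in $y$ is $x'$. At $y=(k,x,z)$, the last two agree with $\psi_{x',w}(z)$ and $U(z)$ of the main text. We have $|D_w|\le1$ and $\|\psi_{x',w}\|\le k$, so each sample contributes at most $\kappa$ to $|U|$. The Bellman equations give $(I-\hat P)(\hat V-V)=\Xi V$. Also $(I-\hat P)U=\Xi V-\Xi U$. Hence
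\begin{equation}\label{eq:remainder}
\hat V-V-U=\hat G\,\Xi U .
\end{equation}

\begin{lemma}\label{lem:var}
We have $\|Gv[V]\|\le1$, and $\V[U(y)]\le\kappa$ for every $y$. Moreover, $\sigma_\tau^2\le\kappa\tau(1-\tau)$ and
\[
\V[U(z)-U(z')]\le\kappa|F(z)-F(z')|,\qquad \V[U(z)-U_\tau]\le\kappa|F(z)-\tau| .
\]
\end{lemma}
\begin{proof}
Start from $y=(j,x,z)$, and let $Z$ be the $j$-step return. For $t<j$,
\[
D_{W_t}(Y_t)=\PP[Z\le z\mid\cH_t,W_t]-\PP[Z\le z\mid\cH_t].
\]
These increments are orthogonal, so $Gv[V](y)=\sum_t\E D_{W_t}(Y_t)^2\le\V[\one\{Z\le z\}]$. By Cauchy--Schwarz, $\psi_{x',w}(y)^2\le k\,\E\sum_t\one\{X_t=x'\}D_w(Y_t)^2$. Integrating over $w\sim P_{x'}$ and summing over $x'$ gives $\V[U(y)]\le\kappa\V[\one\{Z\le z\}]$.

The same argument applies to linear combinations of the indicators $\one\{Z\le z\}$ and $\one\{Z<z\}$. The term $U_\tau$ corresponds to $I_\tau=\one\{Z<z_\tau\}+\theta\one\{Z=z_\tau\}$, which lies in $[0,1]$ and has mean $\tau$. The difference $\one\{Z\le z\}-I_\tau$ has constant sign and is bounded by $1$, so its variance is at most $|F(z)-\tau|$. The case of two thresholds is the same. \qed
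\end{proof}

The next lemma makes bounds uniform in the threshold. It follows the idea of sample compression \cite{Littlestone1986}.

\begin{lemma}\label{lem:grid}
Split the data into blocks. Consider polynomially many right-continuous functions on $[-\infty,\infty)$ of polynomial total variation, each determined by at most two specified blocks. Let $1/\zeta$ be polynomial. There is a grid of polynomially many points, each determined by at most two specified blocks, with the following property. For every $b$ there is a grid point at which all the functions are within $\zeta$ of their values at $b$.
\end{lemma}
\begin{proof}
For each function $f$, let $T_f(b)$ be its variation on $[-\infty,b]$, which is right-continuous. Include the points $\inf\{b:T_f(b)\ge m\zeta\}$ for the polynomially many possible integers $m\ge0$, using $-\infty$ when the set is empty. If $b'$ is the largest grid point not exceeding $b$, then $T_f(b)-T_f(b')<\zeta$ for every $f$. \qed
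\end{proof}

For a function of $y$, consider its supremum plus its total variation in $b$, maximized over $(j,x)$. This norm is submultiplicative. It is not increased by $K_w$, by averaging, or by taking absolute values, and it equals $2$ for $V$. These operations also preserve right-continuity. Hence all functions to which we apply Lemma~\ref{lem:grid} are right-continuous, with polynomial supremum and variation.

\begin{lemma}\label{lem:linear}
W.h.p., for all $x,z,z'$ and $\tau$,
\begin{gather}
|U(z)|\lesssim\sigma(z)\sqrt\Lambda+\eps,\qquad |U_\tau|\lesssim\sigma_\tau\sqrt\Lambda+\eps,\label{eq:size}\\
|U(z)-U(z')|\lesssim\sqrt{\eps|F(z)-F(z')|}+\eps,\label{eq:incr1}\\
|U(z)-U_\tau|\lesssim\sqrt{\eps|F(z)-\tau|}+\eps.\label{eq:incr2}
\end{gather}
\end{lemma}
\begin{proof}
We show that w.h.p., for all $x,z,z'$ and $a,a'\in[-1,1]$,
\begin{equation}\label{eq:combo}
|aU(z)+a'U(z')|\lesssim\sqrt{\Lambda\,\V[aU(z)+a'U(z')]}+\eps .
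\end{equation}
Apply Lemma~\ref{lem:grid}, with single samples as blocks, to $F$ and to $\psi_{x',w}(\cdot)$ for all $x'$ and $w\in\cD(x')$. Take $z,z'$ in the grid and $a,a'$ in a $\zeta$-net of $[-1,1]$. Condition on the at most four samples that determine $z$ and $z'$. They contribute $O(\kappa)$, and \eqref{eq:freedman} applies to the others. A union bound proves \eqref{eq:combo} at these points.

Passing to arbitrary $z,z',a,a'$ changes the left side by a polynomial multiple of $\zeta$. By Lemma~\ref{lem:var}, it changes the standard deviation by $O(\sqrt{\kappa\zeta})$. Both changes are absorbed by $\eps\ge\Lambda/N$ for small $\zeta$.

By bounded convergence, \eqref{eq:combo} extends to left limits. This gives \eqref{eq:size}, and with Lemma~\ref{lem:var} it gives \eqref{eq:incr1}. For \eqref{eq:incr2}, average \eqref{eq:incr1} over $z'=z_\tau$ and $z'=z_\tau-$ with weights $\theta$ and $1-\theta$. The two differences $F(z)-F(z')$ have the same sign, so concavity of the square root gives the claim. \qed
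\end{proof}

\begin{lemma}\label{lem:invert}
Let $\Psi:\R\to\R$, $a\in\R$ and $e_0>0$. Put $\omega(z)=\sqrt{e_0|F(z)-\tau|}+e_0$ and $\rho=3e_0+2\sqrt{e_0|a|}$.
If $\Psi\ge F+a-\omega$, then $\Psi^{-1}(\tau)\le F^{-1}(\tau-a+\rho)$.
If $\Psi\le F+a+\omega$, then $\Psi^{-1}(\tau)\ge F^{-1}(\tau-a-\rho)$.
Moreover, $\rho\le h|a|+4e_0/h$ for $h\in(0,1]$.
\end{lemma}
\begin{proof}
Let $d=F(z)-\tau+a$. Then $\omega(z)\le\sqrt{e_0|d|}+\sqrt{e_0|a|}+e_0\le(|d|+\rho)/2$. In the first case, $d\ge\rho$ implies $\Psi(z)\ge\tau$. In the second case, $d<-\rho$ implies $\Psi(z)<\tau$. The last claim follows from $2\sqrt{e_0|a|}\le h|a|+e_0/h$. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:lin}}

By \eqref{eq:remainder}, we must bound $\Xi U$, which is quadratic in the data. We first treat the terms in which one sample appears twice. For $y=(j,x,b)$, put
\[
\chi_w(y)=K_w\psi_{x,w}(y),\qquad m_1(y)=\E_{w\sim P_x}\chi_w(y),\qquad m_2(y)=\E_{w\sim P_x}\chi_w(y)^2 .
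\]
The trivial bounds on $G|m_1|$ and $Gm_2$ are $k^2$ and $k^3$. We gain a factor $k/\Lambda$ by fixing the time of the second use of the sample and summing over the time of the first.

\begin{lemma}\label{lem:reuse}
We have $\|G|m_1|\|\lesssim k\Lambda$ and $\|Gm_2\|\lesssim k^2\Lambda$.
\end{lemma}
\begin{proof}
Run the true chain from $y=(j,x,b)$. By the Markov property, for $t<j$,
\[
\chi_{W_t}(Y_t)=\E\Big[\sum_{u:\,t<u<j}\one\{X_u=X_t\}D_{W_t}(Y_u)\,\Big|\,\cH_t,W_t\Big].
\]
Let $\varsigma_t$ be the sign of $m_1(Y_t)$, which is $\cH_t$-measurable. For $y'=(j',x',b')$ with $j'\ge1$, define
\[
\Gamma_u(y')=\sum_{t<u}\varsigma_t\one\{X_t=x'\}D_{W_t}(y'),\qquad
\Gamma'_u(y')=\sum_{t<u}\one\{X_t=x'\}D_{W_t}(y')^2 .
\]
Exchanging the sums, and using Jensen and Cauchy--Schwarz for $m_2$, we get
\begin{equation}\label{eq:exchange}
G|m_1|(y)=\E\sum_{u<j}\Gamma_u(Y_u),\qquad Gm_2(y)\le k\,\E\sum_{u<j}\Gamma'_u(Y_u).
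\end{equation}
We claim that w.h.p.\ over the trajectory, for all $u$ and $y'$,
\begin{equation}\label{eq:claim}
|\Gamma_u(y')|+\Gamma'_u(y')\lesssim k\,v[V](y')+\Lambda .
\end{equation}
For fixed $y'$, the terms of $\Gamma_u$ are martingale differences bounded by $1$, with conditional variance at most $v[V](y')$. The terms of $\Gamma'_u$ lie in $[0,1]$ and have conditional mean, hence conditional variance, at most $v[V](y')$. So \eqref{eq:freedman} gives \eqref{eq:claim} at $y'$.

For uniformity, fix $(j',x')$. Let $b_i$ be the $(i/k)$-quantile of $V(j',x',\cdot)$ for $0\le i<k$, and let $b_k=\infty$. On a nonempty cell $[b_i,b_{i+1})$, let $o_i(w)\in[0,1]$ be the oscillation of $K_wV(j',x',\cdot)$. This function is nondecreasing and has mean $V(j',x',\cdot)$, so $\E_{w\sim P_{x'}}o_i(w)\le1/k$. By \eqref{eq:freedman}, $\sum_{t<j}\one\{X_t=x'\}o_i(W_t)\lesssim\Lambda$ w.h.p. Within the cell, $D_w$ varies by at most $o_i(w)+1/k$. Hence $\Gamma_u$ and $\Gamma'_u$ vary by $O(\Lambda)$, and $v[V]$ varies by at most $4/k$. A union bound over $(u,j',x',i)$, using the points $b_i$, proves \eqref{eq:claim}.

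Choose the failure probability to be at most $1/k$. The left side of \eqref{eq:claim} never exceeds $2k$. Therefore, by Lemma~\ref{lem:var},
\[
\E\sum_{u<j}\big(|\Gamma_u(Y_u)|+\Gamma'_u(Y_u)\big)\lesssim k\,Gv[V](y)+k\Lambda+k\lesssim k\Lambda .
\]
Now apply \eqref{eq:exchange}. \qed
\end{proof}

Define the deterministic nonnegative functions
\[
c=v[V]+\frac1k+\frac{|m_1|}{k\Lambda}+\frac{m_2}{k^2\Lambda},\qquad g_0=Gc .
\]
Lemmas~\ref{lem:var} and~\ref{lem:reuse} give $\|g_0\|\lesssim1$.

Split each $\cD(x)$ into $n$ lists $\cD_1(x),\dots,\cD_n(x)$ whose sizes differ by at most one. Each holds a fraction between $1/(2n)$ and $2/n$ of $\cD(x)$. \emph{Round} $i$ consists of the lists $\cD_i(x)$ for all $x$. (These lists are unrelated to the half-samples of Theorem~\ref{thm:ens}.) Put
\[
\Xi_ig(y)=\frac1{N(x)}\sum_{w\in\cD_i(x)}\big(K_wg(y)-Pg(y)\big),\qquad U_i=G\,\Xi_iV .
\]
Then $\|\Xi_ig\|\le4\|g\|/n$ and $\|U_i\|\le2\kappa$. For fixed $g$, the variable $\Xi_ig(y)$ is centered with variance at most $2v[g](y)/n^2$. By Lemma~\ref{lem:var}, $\V[U_i(y)]\le2\kappa/n$. For an integer interval $J\subseteq[1,n]$, possibly empty, let $\Xi_J=\sum_{i\in J}\Xi_i$ and $U_J=\sum_{i\in J}U_i$.

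\begin{lemma}\label{lem:pointwise}
Suppose $\eps\le1/12$. W.h.p., the following hold at every $y$ and for every interval $J$.
\begin{enumerate}
\item[(i)] For $g\in\{V,g_0\}$, $|\Xi_Jg|\lesssim\sqrt{\Lambda v[g]/n}+\Lambda/n$. Consequently $|\Xi_JV|\lesssim\sqrt\eps\,c$, and $\|U_J\|\le C_1\sqrt\eps$ for an absolute constant $C_1$.
\item[(ii)] $v[g_0]\lesssim\hat v[g_0]+\Lambda/n$. If $|J|\le\lceil n/2\rceil$, then $v[U_J]\lesssim\hat v[U_J]+\eps\Lambda/n$.
\item[(iii)] $\big|\sum_{i\in J}\Xi_iU_i\big|\lesssim\eps\,c$.
\item[(iv)] Let $J_i=J\cap[1,i)$ for all $i$, or let $J_i=J\cap(i,n]$ for all $i$. Then
\[
\Big|\sum_{i=1}^n\Xi_iU_{J_i}\Big|\lesssim\Big(\frac\Lambda{n^2}\sum_{i=1}^nv[U_{J_i}]\Big)^{1/2}+\frac{\sqrt\eps\,\Lambda}n .
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Note that $n\ge12k\Lambda\ge12$. Apply Lemma~\ref{lem:grid}, with rounds as blocks, to the following functions of $b$:
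\[
c,\qquad Pg,\qquad K_wg,\qquad \mathrm{Cov}_{w'\sim P_x}(K_{w'}g,K_{w'}g').
\]
Here $(j,x)$ is arbitrary, $w\in\cD(x)$, and $g,g'\in\{V,g_0,U_1,\dots,U_n\}$. Each function depends on at most two rounds. Apart from absolute values and square roots, the quantities in the first claim of (i) and in (ii)--(iv) are sums of polynomially many products of at most two of these functions. For small $\zeta$, moving $b$ to its grid point thus changes each side by at most $n^{-2}$. Every right side is at least $n^{-2}$, so it suffices to prove the bounds at the grid points.

Fix $(j,x)$, $J$ and a grid point. Condition on the set $I_0$ of at most two rounds that determine the point. Now $y$ is fixed, and the other rounds remain independent with their original laws. We prove each bound w.h.p.\ and then take a union bound.

(i) The rounds in $I_0$ contribute $O(1/n)$, and \eqref{eq:freedman} applies to the others. For the consequences, use $\sqrt{\Lambda v[V]/n}\le\sqrt\eps\,(v[V]+1/k)$, $\Lambda/n=\eps/k$ and $\|Gc\|\lesssim1$.

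(ii) If $g=U_J$, condition also on the rounds in $J$. In both cases $g$ is now fixed. At least $\lfloor n/2\rfloor-2\ge n/4$ rounds remain. They contain at least $\max\{3,N(x)/8\}$ samples at $x$, from which we form $m\ge N(x)/24$ disjoint pairs $(w,w')$. The variables $(K_wg(y)-K_{w'}g(y))^2/2$ are independent, lie in $[0,2\|g\|^2]$, and have mean $v[g](y)$. Their sum is at most $N(x)\hat v[g](y)$. By \eqref{eq:freedman},
\[
m\,v[g](y)\le2N(x)\hat v[g](y)+C\Lambda\|g\|^2 .
\]
Now use $\|g_0\|\lesssim1$, or the bound on $\|U_J\|$ from (i).

(iii) Let $Q_i=\Xi_iU_i(y)$, so that $|Q_i|\le8\kappa/n$. For a sample $W\in\cD_i(x)$, let $U_i^{-W}$ be $U_i$ without the term $\psi_{x,W}/N(x)$. Then
\[
Q_i=\frac1{N(x)}\sum_{W\in\cD_i(x)}\Big(\frac{\chi_W(y)}{N(x)}+K_WU_i^{-W}(y)-PU_i(y)\Big).
\]
Let $i\notin I_0$. At every fixed argument, $U_i$ and $U_i^{-W}$ are centered with variance at most $2\kappa/n$. Also, $U_i^{-W}$ is independent of $W$. By Jensen's inequality, the last two terms in the bracket are therefore centered with second moment at most $2\kappa/n=2k/n^2$. Using Minkowski's inequality for the second moment, we obtain
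\[
|\E Q_i|\le2|m_1(y)|/n^2,\qquad \E Q_i^2\lesssim(m_2(y)+k)/n^4 .
\]
These $Q_i$ are independent, so \eqref{eq:freedman} gives
\[
\Big|\sum_{i\in J}Q_i\Big|\lesssim\frac{|m_1|}n+\sqrt{\frac\Lambda n\cdot\frac{m_2+k}{n^2}}+\frac{\kappa\Lambda}n
\lesssim\frac{|m_1|}n+\frac{m_2}{n^2}+\frac\Lambda n\le\eps\,c .
\]

(iv) Reveal the rounds in increasing order in the first case, and in decreasing order in the second. Then $U_{J_i}$ is known before round $i$. The variables
\[
\one\{\|U_{J_i}\|\le C_1\sqrt\eps\}\;\Xi_iU_{J_i}(y),\qquad i\notin I_0,
\]
are martingale differences bounded by $4C_1\sqrt\eps/n$. Their conditional variances are at most $2v[U_{J_i}](y)/n^2$. Apply \eqref{eq:freedman}. On the event in (i), all the indicators equal one, and the rounds in $I_0$ contribute $O(\sqrt\eps/n)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lin}]
Work on the event of Lemma~\ref{lem:linear}. If $\eps>1/12$, then $|\hat F-F-U|\lesssim1+\sqrt\eps+\eps\lesssim\eps$. So assume $\eps\le1/12$, and work also on the event of Lemma~\ref{lem:pointwise}.

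The rest of the argument is deterministic. It uses the total variance technique of \cite{Azar2013}; recursive forms of it for expected returns appear in \cite{Li2020,Ren2021}. For bounded $g$, Jensen's inequality gives
\[
\hat v[g]\le\hat P(g^2)-(\hat Pg)^2\le\hat P(g^2)-g^2+2\|g\|\,|g-\hat Pg| .
\]
Also $\hat G(\hat P(g^2)-g^2)=-g^2\le0$. Together with Cauchy--Schwarz, this yields
\begin{equation}\label{eq:totalvar}
\hat G\hat v[g]\le2\|g\|\,\hat G|g-\hat Pg|,\qquad \hat G\sqrt f\le\sqrt{2k\,\hat Gf}\quad(f\ge0).
\end{equation}
All functions below are bounded, so all the suprema are finite.

\emph{Step 1: $\|\hat Gc\|\lesssim1$.} Let $A_0=\|\hat G|\Xi g_0|\|$. Since $g_0-\hat Pg_0=c-\Xi g_0$, we have $\hat Gc=g_0+\hat G\,\Xi g_0$, and so $\|\hat Gc\|\lesssim1+A_0$. By (ii) and \eqref{eq:totalvar}, $\|\hat Gv[g_0]\|\lesssim1+A_0$. By (i) and \eqref{eq:totalvar}, $A_0\lesssim\sqrt{\eps(1+A_0)}+\eps$. Hence $A_0\lesssim1$, which proves the claim.

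\emph{Step 2: the remainder.} Let
\[
A_1=\max_J\big\|\hat G|\Xi U_J|\big\|,\qquad A_2=\max_J\big\|\hat Gv[U_J]\big\| ,
\]
with maxima over all intervals. We bound each in terms of the other. First,
\[
\Xi U_J=\sum_{i=1}^n\Xi_iU_{J\cap[1,i)}+\sum_{i=1}^n\Xi_iU_{J\cap(i,n]}+\sum_{i\in J}\Xi_iU_i .
\]
The index sets on the right are again intervals. So (iii), (iv), \eqref{eq:totalvar} and Step~1 give
\[
A_1\lesssim\sqrt{\eps A_2}+\eps .
\]
Next, $U_J-\hat PU_J=\Xi_JV-\Xi U_J$. By (i), \eqref{eq:totalvar} and Step~1, $\hat G\hat v[U_J]\lesssim\sqrt\eps\,(\sqrt\eps+A_1)$. Every interval $J$ is a disjoint union of two intervals $J',J''$ of size at most $\lceil n/2\rceil$, and $v[U_J]\le2v[U_{J'}]+2v[U_{J''}]$. So (ii) gives
\[
A_2\lesssim\eps+\sqrt\eps\,A_1 .
\]
Combining the two bounds gives $A_1\lesssim\eps+\sqrt{\eps A_1}$, and hence $A_1\lesssim\eps$. Taking $J=[1,n]$ in \eqref{eq:remainder} proves \eqref{eq:lin}.

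\emph{Step 3: quantiles.} For any value of $\eps$, \eqref{eq:lin} and \eqref{eq:incr2} give
\[
|\hat F(z)-F(z)-U_\tau|\lesssim\sqrt{\eps|F(z)-\tau|}+\eps
\]
for all $z$ and $\tau$. Lemma~\ref{lem:invert} with $\Psi=\hat F$, $a=U_\tau$ and $e_0=C\eps$ gives \eqref{eq:bahadur}. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:conc}}

\begin{proof}
By \eqref{eq:bahadur}, the bound \eqref{eq:sandwich} holds with $\Delta=(1+h)|U_\tau|+C\eps/h$. Part (a) follows from \eqref{eq:size}. Part (b) follows from \eqref{eq:bernstein} applied to $\pm U_\tau$, whose independent terms are bounded by $\kappa$.

For (c), take $\delta=1/(3kN)$, so that $\eps/\sigma_\tau\to0$. Since $\sigma_\tau\le\sqrt\kappa$, we have $\kappa\to0$, and hence $\delta\to0$. By continuity of $F$ and \eqref{eq:bahadur},
$|F(\hat F^{-1}(\tau))-\tau+U_\tau|\le\rho_\tau$ with probability tending to one. The terms of $U_\tau$ are bounded by $\kappa=o(\sigma_\tau)$, so $U_\tau/\sigma_\tau\to\mathcal N(0,1)$ by Lindeberg's theorem. It follows that $\rho_\tau/\sigma_\tau\to0$ in probability, which proves (c). \qed
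\end{proof}

\subsection{Proof of Corollary \ref{cor:fix}}

\begin{proof}
Couple $(\cT^\pi_\cD)^k\eta^\pi(x)$ and $\hat\eta^\pi(x)$ through the same first $k$ transitions. The two returns differ by at most $\gamma^kH\le\xi$, and so do their quantiles. This proves (a), and also shows that
\[
\hat F(z-\xi)\le F_{\hat\eta^\pi(x)}(z)\le\hat F(z+\xi).
\]
In (b) we have $|F(z\pm\xi)-F(z)|\le1/n$. So \eqref{eq:lin} and \eqref{eq:incr1} give $|F_{\hat\eta^\pi(x)}(z)-F(z)-U(z)|\lesssim\eps$.

It remains to compare $U$ with $U^\infty$. The difference of CDFs in \eqref{eq:psi} vanishes unless $B_t\in[0,H]$. That event forces the infinite-horizon return to lie within $\gamma^tH$ of $z$, so it has probability at most $2\bar f\gamma^tH$. Hence the series converges, and
\[
|U^\infty(z)-U(z)|\le\sum_{t\ge k}2\bar f\gamma^tH\le2\bar f\xi H\le2H/n\lesssim\kappa,
\]
where the last step uses $k\ge H\log2$. \qed
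\end{proof}

\subsection{Proof of Theorem \ref{thm:ens}}

\begin{proof}
We use the earlier results with $\delta/L$ in place of $\delta$, which permits a union bound over the members. We first show that w.h.p., for all $x$ and $z$,
\begin{equation}\label{eq:sigmahat}
|\hat\sigma(z)-\sigma(z)|\le h\sigma(z)+C\eps .
\end{equation}
For a pair $p=(w,w')$ of samples at $x'$, put $d_p(z)=(\psi_{x',w}(z)-\psi_{x',w'}(z))/N(x')$. Then $|d_p|\le2\kappa$, and $\Sigma(z)=\sum_pd_p(z)^2$ has mean $\sigma^2(z)$. Let $\varsigma_{\ell p}=\pm1$ be the coins. The linear term of $\cD_\ell$ is $U+T_\ell$, where $T_\ell=\sum_p\varsigma_{\ell p}d_p$. Given the coins, $\cD_\ell$ is a dataset with counts $N(x)/2$. So Theorem~\ref{thm:lin}, applied to $\cD$ and to each $\cD_\ell$, gives $|\hat F_\ell-\hat F-T_\ell|\lesssim\eps$ uniformly. Thus $|\hat\sigma-T|\lesssim\eps$, where $T=(L^{-1}\sum_\ell T_\ell^2)^{1/2}$.

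Apply Lemma~\ref{lem:grid}, with pairs as blocks, to $F$ and the functions $d_p$. At a grid point, condition on the pairs that determine it. They contribute $O(\kappa^2)$ to $\Sigma$ and to $\sigma^2$. Hence \eqref{eq:freedman} gives $|\Sigma-\sigma^2|\lesssim\kappa\sigma\sqrt\Lambda+\kappa^2\Lambda$, which implies $|\sqrt\Sigma-\sigma|\lesssim\kappa\sqrt\Lambda$.

Given the data, the $T_\ell$ are independent Rademacher sums with variance $\Sigma$. Their squares have sub-exponential norm $O(\Sigma)$. Bernstein's inequality for sub-exponential variables \cite[Theorem~2.8.1]{Vershynin2018} gives w.h.p.
\[
|T^2-\Sigma|\le C\Sigma\big(\sqrt{\Lambda/L}+\Lambda/L\big)\le h\Sigma .
\]
So $|T-\sigma|\le h\sigma+C\eps$ on the grid. Moving off the grid changes $T$ by at most $N\zeta$ and, by Lemma~\ref{lem:var}, changes $\sigma$ by at most $\sqrt{\kappa\zeta}$. This proves \eqref{eq:sigmahat}.

Work on the events of \eqref{eq:lin}, \eqref{eq:sigmahat} and Lemma~\ref{lem:linear}. For large $C_0$,
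\[
\bar F(z)\ge F(z)+U(z)+(1-h)\beta\sigma(z)+C_0\eps/2 .
\]
In (a), \eqref{eq:size} now gives $\bar F\ge F$ everywhere, and so $\lowq\le F^{-1}$. In (b), \eqref{eq:bernstein} applied to $-U(z_\tau)$ gives $\bar F(z_\tau)\ge F(z_\tau)\ge\tau$, except on a further event of probability at most $\alpha$. This implies $\lowq(\tau)\le z_\tau$.

For (c), Lemma~\ref{lem:var} gives $\sigma(z)\le\sigma_\tau+\sqrt{\kappa|F(z)-\tau|}$. With \eqref{eq:lin}, \eqref{eq:incr2} and \eqref{eq:sigmahat}, we obtain
\[
\bar F(z)\le F(z)+a+\sqrt{e_0|F(z)-\tau|}+e_0,
\]
where $a=U_\tau+(1+h)\beta\sigma_\tau$ and $e_0=C((1+\beta)\eps+\beta^2\kappa)$. By Lemma~\ref{lem:invert}, $\lowq(\tau)\ge F^{-1}(\tau-(1+h)|a|-4e_0/h)$. The bound on $|U_\tau|$ is \eqref{eq:size}. \qed
\end{proof}

\subsection{Proof of Theorem \ref{thm:low}}

\begin{proof}
We tilt the model along the influence function, as in classical efficiency bounds \cite[Chapter~25]{Vaart1998}, and control the nonlinear term explicitly. Put $\lambda=(1-h)\mu$. If $\sigma_\tau<\lambda\kappa/h$, the level in the conclusion is at least $\tau$, and validity under $P$ proves the claim. So assume $\sigma_\tau\ge\lambda\kappa/h$. Since $\sigma_\tau\le\sqrt\kappa$, this implies $\kappa\lambda^2\le1$. Define
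\[
u_{x'}(w)=\frac{\lambda\big(\theta\psi_{x',w}(z_\tau)+(1-\theta)\psi_{x',w}(z_\tau-)\big)}{N(x')\,\sigma_\tau},\qquad
\mathrm dP'_{x'}=(1+u_{x'})\,\mathrm dP_{x'} .
\]
The functions $u_{x'}$ are centered, satisfy $|u_{x'}|\le h$, and obey $\sum_{x'}N(x')\int u_{x'}^2\,\mathrm dP_{x'}=\lambda^2$. So $P'$ is an allowed alternative. Let $F'$ be its target CDF.

\emph{The quantile moves.} Along a trajectory under $P$, write $u_t=u_{X_t}(W_t)$ and $M_t=\prod_{i<t}(1+u_i)$. Then $F'(z)=\E[\one\{Z\le z\}M_k]$ and
\[
M_k=1+\sum_{t<k}u_t+\sum_{t<k}(M_t-1)u_t .
\]
The $u_t$ are martingale differences with conditional variance at most $\lambda^2/n$. So $\E(M_t-1)^2\le\exp(\kappa\lambda^2)-1\le2\kappa\lambda^2$, and the last sum has second moment at most $2\kappa^2\lambda^4$. For the first sum, \eqref{eq:psi} and Lemma~\ref{lem:var} give
\[
\E\Big[\one\{Z\le z\}\sum_{t<k}u_t\Big]=\frac\lambda{\sigma_\tau}\mathrm{Cov}(U(z),U_\tau)\ge\lambda\sigma_\tau-\lambda\sqrt{\kappa|F(z)-\tau|}.
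\]
Lemma~\ref{lem:invert} with $\Psi=F'$, $a=\lambda\sigma_\tau$ and $e_0=2\kappa\lambda^2$ yields
\begin{equation}\label{eq:moved}
F'^{-1}(\tau)\le F^{-1}\big(\tau-(1-h)\lambda\sigma_\tau+8\kappa\lambda^2/h\big).
\end{equation}

\emph{The data cannot exclude the alternative.} The log-likelihood ratio of the dataset under $P$ against $P'$ is
\[
\mathcal L=-\sum_{x'}\sum_{w\in\cD(x')}\log(1+u_{x'}(w)).
\]
For $|u|\le h$, we have $-\log(1+u)\le-u+u^2/(2(1-h)^2)$ and $|\log(1+u)|\le|u|/(1-h)$. So under $P$, $\E\mathcal L\le\mu^2/2$ and $\V[\mathcal L]\le\mu^2$. By Chebyshev's inequality, $\mathcal L$ exceeds $\mu^2/2+2\mu=\log(1/\alpha)-2$ with probability at most $1/4$.

The event $\{q>F'^{-1}(\tau)\}$ has probability at most $\alpha$ under $P'$. Its probability under $P$ is therefore at most $1/4+\mathrm e^{-2}<1/2$. Together with \eqref{eq:moved} and $\lambda=(1-h)\mu$, this proves the theorem. \qed
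\end{proof}

\end{document}
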